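# Rao distances between arbitrary densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a weighted Fisher information satisfying a mild growth condition, we express the Rao distance in the family of all densities as a concave maximisation over measures on an interval. We characterise the weights for which this distance on $R^n$ equals the associated $L^2$ distance. For power weights of order $0<\delta\le2$ we obtain in closed form the distance between any two normal densities, measured in the family of finite normal mixtures. For histograms with arbitrary cell volumes and fixed rational $\delta\ge1$, computing the distance to arbitrary precision takes polynomial time if $\delta\le2$ and is NP-hard if $\delta>2$.

*AMS subject classifications:* 62B11; 53C22; 68Q17

*Keywords:* Weighted Fisher information; Entropy metrics; Riemannian distances

## 1. Introduction

Rao [16] proposed to compare two probability densities by the lengths of curves joining them, with Fisher information as the line element. Burbea and Rao [6] introduced a weighted information for each entropy function. Few of the resulting distances have been evaluated; see [1,14,15]. Micchelli [12] treated normal densities with a common mean. Micchelli and Noakes [13] reduced the problem to quadrature for general weights and elliptical families, again with a common mean.

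The basic family is that of *all* densities, since its distance bounds the distance in every other family from below. For the ordinary Fisher information it is part of a sphere [1,9], and for the quadratic entropy it is flat. We know of no determination of its distance for the other power weights, even in the multinomial case. These metrics were recently studied in [4]. They become flat when densities are not required to integrate to one, so the whole difficulty lies in that constraint. The Finsler metrics of [3] are related but different.

We first determine the distance between any two densities, for any weight satisfying (2) below, in terms of a scalar variational problem on $[0,1]$. Next we characterise the weights for which the constraint has no effect on the distance in $R^n$. Among the power weights these are exactly the orders $0<\delta\le2$ other than the Fisher order $\delta=1$. We then show, for every power weight, that finite normal mixtures already realise the distance. Finally we turn to histograms, where the complexity of the problem changes at $\delta=2$.

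Some of our tools come from elsewhere. Convexification by a nonatomic measure is used as in Aumann and Perles [2]. Viewing a curve as a population of paths coupled by a multiplier follows Brenier [5]. The convexity of the information for $1\le\delta\le2$ goes back to [7], and reductions from partition to problems with concave powers appear in [8].

We now fix notation. Let $\Omega\subset R^n$ have Lebesgue measure $0<|\Omega|\le\infty$, and let $\psi''$ be positive and continuous on $R$. As in [13], the weighted Fisher information of a curve of densities $p_t$ on $\Omega$ is

$$\int_\Omega(\partial_t\log p_t)^2\,\psi''(-\log p_t)\,dx=\|\partial_t\Phi(p_t)\|^2,\qquad \Phi(p):=\int_0^p\sqrt{\psi''(-\log s)}\,\frac{ds}{s},\tag{1}$$

where $\|\cdot\|$ is the norm of $L^2(\Omega)$. We assume throughout that

$$\Phi\text{ is finite and unbounded on }[0,\infty),\tag{2}$$

and write $g:=\Phi^{-1}$. The *power weight* of order $\delta>0$ is $\psi(t)=e^{-\delta t}/4$, for which

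$$\Phi(p)=p^{\delta/2},\qquad g(u)=u^q,\qquad q:=2/\delta .$$

Let $\mathcal P$ be the set of densities $p$ with $\Phi(p)\in L^2(\Omega)$. We identify $p$ with $u=\Phi(p)$, so that

$$\mathcal P=\Big\{u\in L^2(\Omega):u\ge0,\ \int_\Omega g(u)\,dx=1\Big\}.$$

By (1), Riemannian length is length in $L^2$.

**Definition 1.** The *Rao distance* $d_{\mathcal F}(p_0,p_1)$ in a family $\mathcal F\subset\mathcal P$ is the infimum of the $L^2$ lengths of continuous curves in $\mathcal F$ from $u_0$ to $u_1$. We write $d$ for $d_{\mathcal P}$. The *chord distance* is $h(p_0,p_1):=\|u_0-u_1\|$.

## 2. The family of all densities

Let $\Gamma$ be the set of nonnegative functions in the Sobolev space $H^1[0,1]$, and put $E(\gamma):=\int_0^1\dot\gamma^2dt$. For a finite signed Borel measure $\lambda$ on $[0,1]$ and $a,b\ge0$, define

$$J_\lambda(\gamma):=E(\gamma)-\int g(\gamma)\,d\lambda,\qquad S_\lambda(a,b):=\inf\{J_\lambda(\gamma):\gamma\in\Gamma,\ \gamma(0)=a,\ \gamma(1)=b\}.$$

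Choose a dense sequence $\varphi_0=0,\varphi_1,\dots$ in $H^1_0[0,1]$ and set $\gamma_k^{ab}(t):=((1-t)a+tb+\varphi_k(t))_+$. Taking positive parts does not increase $E$, so $S_\lambda(a,b)=\inf_kJ_\lambda(\gamma_k^{ab})$. Hence $S_\lambda$ is a Borel function, and

$$-\infty\le S_\lambda(a,b)\le(a-b)^2+|\lambda|([0,1])\,(g(a)+g(b)).$$

The integral below is therefore defined, possibly as $-\infty$.

**Theorem 1.** *For every weight satisfying (2) and all $p_0,p_1\in\mathcal P$,*

$$d(p_0,p_1)^2=\sup_\lambda\Big\{\lambda([0,1])+\int_\Omega S_\lambda(u_0(x),u_1(x))\,dx\Big\}.\tag{3}$$

The expression in braces is concave in $\lambda$, although no convexity of $g$ is assumed. For example, take $\delta=1$, $\int u_0u_1=\cos\theta$ and $d\lambda=\omega^2dt$ with $0<\omega<\pi$. The expression becomes $\omega^2+2\omega(\cos\omega-\cos\theta)/\sin\omega$, and $\omega=\theta$ gives the classical value $\theta^2$.

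Three lemmas precede the proof.

**Lemma 1.** *We have $h\le d\le\sqrt2\,h$. The same bounds hold in the family of densities constant on the cells of a given finite partition of $\Omega$.*

**Proof.** The lower bound is clear. Suppose $u_0\ne u_1$, and let $f_\pm$ be the positive and negative parts of $u_1-u_0$. Both are nonzero, because the masses are equal. The functions

$$\alpha(s):=\int(g(u_0)-g(u_0-sf_-))\,dx,\qquad\beta(s):=\int(g(u_0+sf_+)-g(u_0))\,dx$$

are continuous and strictly increasing on $[0,1]$, and they agree at $0$ and $1$. So the curve $u_0-sf_-+\beta^{-1}(\alpha(s))f_+$ stays in the family. Its length is at most $\|f_-\|+\|f_+\|\le\sqrt2\,h$. □

**Definition 2.** A *field* is a measurable map $x\mapsto\gamma_x$ from $\Omega$ to $\Gamma$ such that $\gamma_x(0)=u_0(x)$, $\gamma_x(1)=u_1(x)$, and $E(\gamma_x)+\max g(\gamma_x)$ is integrable. Its *energy* is $\mathcal E:=\int E(\gamma_x)\,dx$. Its *mass* is the continuous function $m(t):=\int g(\gamma_x(t))\,dx$.

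Let $\mathcal K$ be the closure in $R\times C[0,1]$ of the set of pairs $(e,m)$ for which some field has mass $m$ and energy at most $e$.

**Lemma 2.** *The set $\mathcal K$ is nonempty and convex, and for every $\lambda$*

$$\inf_{(e,m)\in\mathcal K}\Big(e-\int m\,d\lambda\Big)=\int_\Omega S_\lambda(u_0,u_1)\,dx.\tag{4}$$

**Proof.** The linear paths form a field. Given two fields $\gamma,\tilde\gamma$, the function

$$F(x):=(E(\gamma_x)-E(\tilde\gamma_x),\ g\circ\gamma_x-g\circ\tilde\gamma_x)$$

is Bochner integrable with values in $R\times C[0,1]$. Approximate it in $L^1$, within $\eta$, by a simple function. For $0<\theta<1$, let $A$ consist of a fraction $\theta$ of each nonzero level set of that function. Then $\int_AF$ is within $2\eta$ of $\theta\int_\Omega F$. The field equal to $\gamma$ on $A$ and to $\tilde\gamma$ elsewhere therefore approximates the convex combination of the two energies and masses. Thus $\mathcal K$ is convex.

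The left side of (4) is at least the right side, by Fubini's theorem. For the converse, fix $K$. Where $|x|$, $a=u_0(x)$ and $b=u_1(x)$ are all at most $K$, choose the first of $\gamma_0^{ab},\dots,\gamma_K^{ab}$ that minimises $J_\lambda$. Elsewhere choose $\gamma_0^{ab}$. This is a field, and $J_\lambda(\gamma_x)$ decreases to $S_\lambda(u_0(x),u_1(x))$ as $K\to\infty$. Monotone convergence gives (4). □

The next lemma turns approximate conservation of mass into exact conservation. The cost of a correction depends on the derivative of the error, so we first smooth the error by staggering the paths in time.

**Lemma 3.** *If $(e,1)\in\mathcal K$, then $d(p_0,p_1)^2\le e$.*

**Proof.** Fix $0<\varepsilon<1$, and let $\eta>0$. There are disjoint sets $\Omega_1,\dots,\Omega_k$ of finite positive measure, and paths $\gamma_1,\dots,\gamma_k\in\Gamma$, with the following property. The map equal to $\gamma_j$ on $\Omega_j$ and to zero elsewhere has energy at most $e+\eta$, mass $m$ with $|m-1|\le\eta$, and end values within $\eta$ of $u_0,u_1$ in $L^2$.

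To see this, start from a field whose energy and mass satisfy these bounds with $\eta/2$. Partition $\Gamma\setminus\{0\}$ into countably many Borel sets on which $\gamma\in H^1$ and $g\circ\gamma\in C[0,1]$ have sufficiently small relative oscillation. Replace each path by a representative of its set, and discard all but a sufficiently large finite number of sets.

Put $V:=|\Omega|$ if this is finite, and $V:=1$ otherwise. Choose $\Omega_j'\subset\Omega_j$ of measure $(1-\varepsilon)|\Omega_j|$, and a set $A$ of measure $\varepsilon V$ disjoint from every $\Omega'_j$. On each $\Omega_j'$ choose a measurable function $s(x)$ uniformly distributed on $[0,\varepsilon]$. Extend $\gamma_j$ and $m$ to $R$ by their end values. For $0\le t\le1+\varepsilon$ define

$$w_t(x):=\gamma_j(t-s(x)),\qquad x\in\Omega_j'.$$

The total mass on these sets is $(1-\varepsilon)\bar m(t)$, where

$$\bar m(t):=\frac1\varepsilon\int_0^\varepsilon m(t-s)\,ds,\qquad|\bar m-1|\le\eta,\qquad|\bar m'|\le\frac{2\eta}\varepsilon .$$

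On $A$ put

$$w_t:=\Phi\Big(\frac{1-(1-\varepsilon)\bar m(t)}{\varepsilon V}\Big),$$

and put $w_t:=0$ on the rest of $\Omega$. For small $\eta$ this is a curve in $\mathcal P$.

As $\eta\to0$, its value on $A$ tends in $C^1$ to the constant $\Phi(1/V)$, so the length contributed by $A$ tends to zero. The remaining length is at most $\sqrt{(1+\varepsilon)(e+\eta)}$, by Cauchy–Schwarz. The ends differ from $u_i$, $i=0,1$, by at most

$$\eta+\sqrt\varepsilon\,(\|u_i\|+\eta)+\sqrt{\varepsilon V}\,\Phi(2/V).$$

Join them to $u_0,u_1$ by Lemma 1. Now let $\eta\to0$, and then $\varepsilon\to0$. □

**Proof of Theorem 1.** Parameterise a curve in $\mathcal P$ of finite length $l$ with constant speed on $[0,1]$. It is Lipschitz in $L^2$, so it has a derivative $\dot u\in L^2([0,1]\times\Omega)$. For almost every $x$, the path $\gamma_x(t):=u_0(x)+\int_0^t\dot u(s,x)\,ds$ belongs to $\Gamma$ and ends at $u_1(x)$. Moreover $\int E(\gamma_x)\,dx=l^2$, and $\int g(\gamma_x(t))\,dx=1$ for every $t$. Hence

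$$\int S_\lambda(u_0,u_1)\,dx\le\int J_\lambda(\gamma_x)\,dx=l^2-\lambda([0,1]).$$

So the supremum in (3) is at most $d^2$.

By Lemma 2, $\mathcal K$ is the epigraph of a proper, lower semicontinuous, convex function $G\ge0$ on $C[0,1]$. Such a function is the supremum of its continuous affine minorants. By (4), this says that $G(1)$ is the supremum in (3). Lemma 3 gives $G(1)\ge d^2$. □

## 3. Closed forms

We now decide when the lower bound in Lemma 1 is exact.

**Theorem 2.** *Let $\Omega=R^n$ and assume (2). Then $d=h$ on $\mathcal P\times\mathcal P$ if and only if $g$ is convex and $\sup_{u>0}g(u)/u^2=\infty$.*

**Proof.** Assume both conditions. Atoms of $\lambda$ at $0$ and $1$ cancel in (3), so we omit them. Suppose $\lambda$ has a nonzero positive part. Choose a compact set $K$ and an open set $U$ with $K\subset U\subset(0,1)$, $\lambda(K)>0$ and $|\lambda|(U\setminus K)\le\lambda(K)/2$. Let $\varphi$ be smooth, with values in $[0,1]$, equal to $1$ on $K$ and to $0$ off $U$. For a suitable $c>0$,

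$$J_\lambda(c\varphi)\le c^2E(\varphi)-g(c)\lambda(K)/2<0 .$$

Adding $(1-t)a+tb$ to $c\varphi$ shows that $S_\lambda(a,b)$ is below a negative constant for all small $a,b$. Both $u_0$ and $u_1$ are small outside a set of finite measure, so the integral in (3) is $-\infty$.

Thus only measures $\lambda\le0$ contribute. By convexity, the field of linear paths has mass $m\le1$. The expression in (3) is therefore at most $h^2+\int(1-m)\,d\lambda\le h^2$.

Conversely, suppose $d=h$. Given distinct $a,b\ge0$, take two disjoint sets, each of volume $1/(g(a)+g(b))$. Let $u_0$ take the values $a,b$ on them, let $u_1$ take the values $b,a$, and let both vanish elsewhere. By the parallelogram law, the midpoints of curves whose lengths tend to $h$ converge in $L^2$ to $(u_0+u_1)/2$. These midpoints have mass one, so Fatou's lemma gives

$$2g((a+b)/2)\le g(a)+g(b).$$

Hence $g$ is convex. If $g(u)\le Cu^2$ for all $u$, mass is continuous in $L^2$ and equality holds for all $a,b$. Then $g$ is linear, which contradicts $g(u)\le Cu^2$ near zero. □

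**Corollary 1.** *For the power weight of order $\delta$ on $R^n$, the formula*

$$d(p_0,p_1)^2=\int_{R^n}\big(p_0^{\delta/2}-p_1^{\delta/2}\big)^2dx\tag{5}$$

*holds on all of $\mathcal P$ exactly when $0<\delta\le2$ and $\delta\ne1$. If moreover $\delta\ne2$, no two distinct densities are joined by a shortest curve.*

**Proof.** The conditions of Theorem 2 say that $q\ge1$ and $q\ne2$. A curve of length $h$ is a segment, and for $q>1$ its interior points have mass less than one. □

In these cases the distance cannot be found by solving the geodesic equations.

## 4. Normal mixtures

From now on the weight is a power weight. A *polygon* is a curve made of finitely many mixture segments $(1-s)p+s\tilde p$, $0\le s\le1$.

**Theorem 3.** *Let $\delta>0$, and let $\mathcal F\subset\mathcal P$ be closed under finite mixtures and dense for $h$. For $p_0,p_1\in\mathcal F$, the distance $d(p_0,p_1)$ is the infimum of the lengths of polygons in $\mathcal F$ joining them. In particular $d_{\mathcal F}=d$ on $\mathcal F$.*

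**Proof.** In the variable $u$, a mixture segment is given by $M_s(a,b):=((1-s)a^q+sb^q)^{1/q}$. For $0<s<1$ write

$$\partial_sM_s(a,b)=q^{-1}(b^q-a^q)M_s^{1-q}=k_s(a,b)(b-a),$$

with $k_s(a,a):=1$. Put $c:=\max(a,b)$ and $r:=\min(s,1-s)$. Then $r^{1/q}c\le M_s\le c$ and $|b^q-a^q|\le\max(1,q)c^{q-1}|b-a|$. Hence

$$0\le k_s\le C\max(1,r^{1/q-1}),$$

and this bound is integrable in $s$. By dominated convergence, the length

$$\sigma(u,w):=\int_0^1\|\partial_sM_s(u,w)\|\,ds$$

of a mixture segment is continuous on $\mathcal P\times\mathcal P$, and $\sigma(u,w)\le C\|u-w\|$.

Let $u_t$, $0\le t\le1$, be a constant speed curve of length $l$. For almost every $t$ it has a two-sided derivative $\dot u_t$ in $L^2$. Since the curve is nonnegative, $\dot u_t=0$ almost everywhere on $\{u_t=0\}$. Also $k_s(a,b)\to1$ as $b\to a>0$. Dominated convergence now gives $\sigma(u_t,u_{t+\tau})/\tau\to\|\dot u_t\|$ as $\tau\downarrow0$, and so

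$$\frac1\tau\int_0^{1-\tau}\sigma(u_t,u_{t+\tau})\,dt\to l .$$

When $1/\tau$ is an integer, the left side is the mean, over $t\in[0,\tau]$, of the length of the polygon with vertices $u_t,u_{t+\tau},\dots,u_{t+1-\tau}$. Attaching $u_0$ and $u_1$ costs $O(\tau)$. Thus there are polygons from $u_0$ to $u_1$ of length at most $l+o(1)$. By continuity of $\sigma$, their interior vertices can be moved into $\mathcal F$ at arbitrarily small cost. □

**Corollary 2.** *Let $\mathcal F$ be the family of finite mixtures of normal densities on $R^n$. Then $d_{\mathcal F}=d$ for every $\delta>0$. If $0<\delta\le2$, $\delta\ne1$, and $p_i$ is normal with mean $\mu_i$ and covariance $\Sigma_i$, then*

$$d_{\mathcal F}(p_0,p_1)^2=r_0^2+r_1^2-2r_0r_1\Theta,\tag{6}$$

*where $r_i^2:=\delta^{-n/2}\det(2\pi\Sigma_i)^{(1-\delta)/2}$, $\Sigma:=(\Sigma_0+\Sigma_1)/2$, and*

$$\Theta:=\frac{(\det\Sigma_0\det\Sigma_1)^{1/4}}{(\det\Sigma)^{1/2}}\exp\Big(-\frac\delta8(\mu_1-\mu_0)^T\Sigma^{-1}(\mu_1-\mu_0)\Big).$$

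*For $\delta=1$ the distance is $\arccos\Theta$. When $q=2/\delta$ is an integer greater than $2$, formula (6) already holds in the family of mixtures of at most $q+2$ normal densities.*

**Proof.** Truncation and renormalisation show that bounded densities of compact support are dense in $\mathcal P$. Such a density is the limit, almost everywhere, of its convolutions with narrow normal densities. Each convolution is a pointwise limit of finite normal mixtures with means in a fixed ball. Both limits are dominated by a multiple of a normal density, so they hold for $h$. Thus Theorem 3 applies. The formulas follow from (5), or from the spherical distance when $\delta=1$, by Gaussian integration.

For the last assertion, put $\ell_t:=(1-t)u_0+tu_1$ and $r(t):=1-\int\ell_t^q\,dx$. The function $r$ is concave, takes values in $[0,1]$, and vanishes at both ends. By the binomial theorem, $\ell_t^q$ is a nonnegative combination of $q+1$ normal densities. So for any normal density $\phi$, the densities $\ell_t^q+r(t)\phi$ form a curve in the stated family. The function $(a^q+b^q)^{1/q}$ is $1$-Lipschitz in each argument, so this curve has length at most $h+2\|\phi^{1/q}\|$. Since $\delta<1$, the last term tends to zero with the covariance of $\phi$. □

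## 5. Computing distances

Partition a region into $N$ cells of finite positive volumes $v_1,\dots,v_N$. The *histograms* on these cells form the hypersurface

$$\mathcal H:=\Big\{u\in[0,\infty)^N:\sum v_iu_i^q=1\Big\},\qquad\|u\|^2=\sum v_iu_i^2 .$$

In this section subscripts refer to cells. Equal volumes give the multinomial family with the entropy metric of order $\delta$ of [6].

The *distance problem* has as input rational volumes and two histograms with rational heights, written in binary, and an integer $B$ written in unary. It asks for $d_{\mathcal H}$ with error at most $2^{-B}$.

**Theorem 4.** *Fix a rational $\delta\ge1$.*

(i) *If $\delta\le2$, the distance problem is solvable in polynomial time.*

(ii) *If $\delta>2$, the distance problem is NP-hard.*

For $\delta=1,2$ there are closed forms. For the intermediate orders we need a regularity estimate that does not depend on the volumes. Below, $C$ denotes constants depending only on $\delta$.

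**Lemma 4.** *Let $1<\delta<2$. Two distinct positive histograms are joined by a unique shortest curve in $\mathcal H$. If it has constant speed on $[0,1]$, each $u_i$ is concave. For $0<t<1$ and $\rho:=\min(t,1-t)$, each $p_i=u_i^q$ extends holomorphically to $|z-t|\le\rho/(CN)$, and there $|p_i(z)|\le2p_i(t)$.*

**Proof.** Minimise $\int_0^1\|\dot u\|^2dt$ among curves with the given ends in the closed set $\{u\ge0,\ \sum v_iu_i^q\ge1\}$. A minimiser exists by weak compactness. Every minimiser has concave coordinates, since replacing a nonconcave coordinate by its least concave majorant preserves the constraint and lowers the energy.

Nearest point projection onto the convex body $\sum v_i|u_i|^q\le1$ carries this closed set into $\mathcal H$ and does not increase energy. Hence shortest curves in $\mathcal H$ exist, and with constant speed they are minimisers. In particular they stay positive and satisfy the geodesic equations

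$$\ddot u_i=-\lambda u_i^{q-1},\qquad\lambda=\frac{(q-1)W}{U},\qquad W:=\sum v_ju_j^{q-2}\dot u_j^2,\quad U:=\sum v_ju_j^{2q-2}.$$

In the variables $p_i$ the mass constraint is linear, and the energy is

$$\frac{\delta^2}4\sum_iv_i\int p_i^{\delta-2}\dot p_i^2\,dt.\tag{7}$$

The Hessian of $p^{\delta-2}\dot p^2$ in $(p,\dot p)$ has nonnegative diagonal and determinant $2(2-\delta)(\delta-1)p^{2\delta-6}\dot p^2$. So this function is convex, and it is affine on a nontrivial segment only if $\dot p=0$ throughout that segment. Two minimisers in $\mathcal H$ therefore have the same derivatives $\dot p_i$. This proves uniqueness.

Now introduce

$$y_i:=\frac{\dot u_i}{u_i},\quad a_i:=\sqrt{\lambda u_i^{q-2}},\quad b_i:=\sqrt{\frac{v_i}U}\,u_i^{q-1},\quad c_i:=\sqrt{\frac{v_iu_i^{q-2}}W}\,\dot u_i .$$

Then $\sum b_i^2=\sum c_i^2=1$. With $Y:=\sum b_j^2y_j$ and $Z:=\sum c_j^2y_j$ we have $\dot U/U=2(q-1)Y$ and $\dot W/W=(q-2)Z-2(q-1)Y$. Consequently

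$$\begin{aligned}
\dot y_i&=-a_i^2-y_i^2,\\
\dot a_i&=a_i\big(\tfrac{q-2}2(y_i+Z)-2(q-1)Y\big),\\
\dot b_i&=(q-1)b_i(y_i-Y),\\
\dot c_i&=c_i\big(\tfrac{q-2}2(y_i-Z)+(q-1)Y\big)-\sqrt{q-1}\,a_ib_i .
\end{aligned}\tag{8}$$

Fix $t$. On $I:=[t-\rho/2,t+\rho/2]$, concavity and positivity give $|y_i|\le2/\rho$. The first equation then gives $\int_Ia_i^2\le4/\rho$, and the second gives $|\dot a_i/a_i|\le C/\rho$ on $I$. Thus $a_i(t)\le C/\rho$.

With $\rho$ as the unit of time, the variables $\rho y_i,\rho a_i,b_i,c_i$ again satisfy (8), and their values at $t$ are bounded by $C$. On the complex unit polydisc about these values, the right sides of (8) are bounded by $CN$. Cauchy's existence theorem gives a holomorphic solution with $|y_i|\le C/\rho$ on a disc of radius $\rho/(CN)$. Since $p_i(z)=p_i(t)\exp(q\int_t^zy_i)$, the last assertion follows after the radius is reduced by a constant factor. □

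**Proof of Theorem 4(i).** Let $1<\delta<2$, and suppose the two histograms are distinct. Mix each with an exponentially small proportion of the uniform histogram. By Lemma 1 we can make them positive in this way, with polynomially many bits, while changing the distance by less than $2^{-B-1}$.

Along the shortest curve, $u_i$ is at least the smaller of its end values, $p_i\le1/v_i$, and the speed is at most $\sqrt2\,h$. So we can compute a polynomially bounded $L$ such that $N$, $v_i^{\pm1}$, $p_i^{\pm1}$ and $|\dot p_i|$ are all at most $2^L$.

Put $\eta:=2^{-Q}$, with $Q$ chosen below. Divide each dyadic interval $[2^{-k-1},2^{-k}]\subset[\eta,1/2]$, and its mirror image in $1/2$, into $O(N)$ equal parts. This cuts $[\eta,1-\eta]$ into $O(NQ)$ intervals $t_j+r_j[-1,1]$, with $16r_j$ at most the radius at $t_j$ in Lemma 4. On these intervals consider polynomials

$$P_{ij}(s)=\sum_{k=0}^Kc_{ijk}s^k,\qquad s=(t-t_j)/r_j,$$

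subject to

$$\sum_iv_iP_{ij}\equiv1,\qquad2^{-L}\le c_{ij0}\le2^L,\qquad|c_{ijk}|\le8^{-k}c_{ij0}.$$

Require also that in each coordinate the jumps between consecutive pieces, and between the outer pieces and the given histograms, are at most $2^{L+1}\eta$. These conditions define a rational polytope.

Let $J$ be the sum of the energies (7) of the pieces. It is convex on the polytope. For complex $|s|\le2$ we have $|P_{ij}(s)-c_{ij0}|\le c_{ij0}/3$. Hence $J$ and its gradient have exponential bounds in $L+Q+K$, and both can be evaluated to any precision in polynomial time by integrating Taylor series. The ellipsoid method [10] minimises such a function over a rational polytope, to any prescribed number of bits, in polynomial time.

Every point of the polytope describes arcs in $\mathcal H$ of total length at most $\sqrt J$. Filling the jumps by Lemma 1 gives

$$d_{\mathcal H}\le\sqrt{\min J}+Q\,2^{O(L)}\eta .$$

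In the other direction, Lemma 4 and Cauchy's estimates bound the Taylor coefficients of the shortest curve by $2\cdot16^{-k}c_{ij0}$. For some $K=O(Q+L)$, its Taylor polynomials approximate $p_i$ and $\dot p_i$ within $\eta$. They satisfy all the constraints, so

$$\min J\le d_{\mathcal H}^2+2^{O(L)}\eta .$$

It suffices to take for $Q$ a large constant multiple of $L+B$. □

For (ii), we arrange that two cells absorb almost all the mass halfway along the curve. The other cells must share what remains, and each has two optimal choices.

**Proof of Theorem 4(ii).** Here $0<q<1$. We reduce from the NP-complete partition problem [11]: given positive integers $x_1,\dots,x_k$ with sum $X$, decide whether some subset has sum $X/2$.

The function $y^{1-q}(2-y)$ on $[0,\infty)$ attains its maximum $\kappa$ only at $y_*:=2(1-q)/(2-q)$, where its second derivative is negative. Hence

$$e(y):=(1-y)^2+\kappa y^q-1=y^q\big(\kappa-y^{1-q}(2-y)\big)$$

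is nonnegative and vanishes only at $0$ and $y_*$. Its behaviour at these two points and at infinity shows that

$$\operatorname{dist}(y^q,\{0,y_*^q\})\le C\sqrt{e(y)},\qquad y\ge0.\tag{9}$$

Put

$$T:=Xy_*^q/2,\qquad E_0:=X-\kappa T=\tfrac X2\big(1+(1-y_*)^2\big)\le X .$$

Let $\varepsilon:=c/X^2$, where $c>0$ is a small rational depending only on $\delta$, and let $\tau:=\varepsilon/(16X)$. Choose an integer $A$, with polynomially many bits, such that

$$4q(1-q)\tau^2A^q\ge X,\qquad2\sqrt{X+1}\,A^{q-1}\le\varepsilon.\tag{10}$$

Take $k+3$ cells of volumes $x_1,\dots,x_k,1,1,V$, where the integer $V$ is chosen below. We work with total mass $M:=2A^q+T$. Dividing $u$ by $M^{1/q}$ restores mass one and divides all distances by $M^{1/q}$. The end points are

$$(1,\dots,1,2A,0,r)\qquad\text{and}\qquad(1,\dots,1,0,2A,r),$$

where $Vr^q=M-X-(2A)^q$. This number is positive, by (10) and the case $s=1$ of

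$$(1+s)^q+(1-s)^q\le2-q(1-q)s^2,\qquad|s|\le1,\tag{11}$$

which follows from the binomial series. The squared chord distance is $8A^2$. Write $\Delta:=d_{\mathcal H}^2-8A^2-4E_0$.

*If a partition exists, then $\Delta\le2\varepsilon$.* Set $y_i=y_*$ on one half of the partition and $y_i=0$ on the other, so that $\sum x_iy_i^q=T$. Move the two unit cells linearly. Move cell $i\le k$ linearly from $1$ to $y_i$ during $[0,\frac12-\tau]$, hold it there until time $\frac12+\tau$, and return it linearly.

These $k+2$ cells never have mass greater than $M$. For $|t-\frac12|\le\tau$ this follows from (11), and at other times from (10) and (11). Their energy is

$$8A^2+\frac{4E_0}{1-2\tau}\le8A^2+4E_0+\varepsilon .$$

Give the remaining mass to the last cell. That mass lies in $[0,M]$ and has total variation at most $CM$. So the last cell adds at most $CM^{1/q}V^{1/2-1/q}$ to the length. Since $1/q>1$, some $V$ with polynomially many bits makes the increase in squared length at most $\varepsilon$. We fix such a $V$, depending only on $X$ and $\delta$.

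*If $\Delta\le3\varepsilon$, then a partition exists.* Take a constant speed curve with squared length $l^2\le8A^2+4E_0+4\varepsilon$. Let $y_1,\dots,y_k,z_1,z_2$ be its first $k+2$ coordinates at time $1/2$. The parallelogram law gives

$$\sum x_i(1-y_i)^2+(z_1-A)^2+(z_2-A)^2\le\frac{l^2-8A^2}4\le E_0+\varepsilon.\tag{12}$$

Thus $|z_j-A|\le\sqrt{X+1}$, and so $z_j^q\ge A^q-\sqrt{X+1}\,A^{q-1}$. The mass constraint and (10) now give

$$\zeta:=T-\sum x_iy_i^q\ge-\varepsilon .$$

By the definition of $e$,

$$\sum x_i(1-y_i)^2=E_0+\kappa\zeta+\sum x_ie(y_i).$$

Together with (12), this yields $|\zeta|\le C\varepsilon$ and $e(y_i)\le C\varepsilon$ for every $i$. Let $I$ be the set of $i$ for which $y_i^q$ is nearer to $y_*^q$ than to $0$. By (9),

$$\Big|\sum_{i\in I}x_i-\frac X2\Big|\le CX\sqrt\varepsilon<\frac12$$

when $c$ is small. The left side is a multiple of $1/2$, so it is zero.

The end points and the threshold $8A^2+4E_0$ can be computed to any precision in polynomial time. By Lemma 1, rounding the normalised end points to rational histograms with polynomially many bits preserves the gap between the two cases. Polynomially many bits of the distance therefore decide the partition problem. □

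## 6. Addendum

Subdividing a cell changes neither the densities nor the lengths of the curves already present. It can nevertheless change the distance.

**Corollary 3.** *For $\delta>0$ the following are equivalent:*

(i) $1\le\delta\le2$;

(ii) *in every histogram family, shortest curves between positive histograms are unique;*

(iii) *subdividing cells never changes the distance between two histograms.*

**Proof.** For $\delta=1,2$, statements (ii) and (iii) follow from the geometry of the sphere and the simplex. Let $1<\delta<2$. Lemma 4 gives (ii). Averaging a positive curve over subcells does not increase (7), by Jensen's inequality. This gives (iii) for positive histograms, and Lemma 1 extends it to all histograms.

For other $\delta$ we show that halving a cell can lower the distance between positive histograms. A shortest curve in the finer family exists by compactness, and it must then differ on the two halves. Exchanging the halves gives a second shortest curve, so both (ii) and (iii) fail.

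For $\delta>2$, compare the instances $(2)$ and $(1,1)$ in the proof of Theorem 4(ii), and perturb the common end points to be positive.

For $\delta<1$, move all cells except the $i$th linearly in $u$, and give cell $i$ the remaining mass. That mass is a concave function of time with values in $[0,1]$. Hence

$$d_{\mathcal H}\le h+2v_i^{(1-\delta)/2}.\tag{13}$$

For distinct histograms $d_{\mathcal H}>h$, since the segment joining them leaves $\mathcal H$. By (13), repeated halving must eventually lower the distance. □

Two remarks connect these results with the elliptical families of [13].

- Suppose $p_0,p_1\in\mathcal P$ are elliptical on $R^n$, with the same mean and proportional scatter matrices. Use the volume of the ellipsoid through $x$ as a coordinate on $(0,\infty)$, and apply Theorem 1 there. The right side of (3) is unchanged. So $d$ is also the distance among concentric elliptical densities of that shape when the radial profile varies freely.
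- The cells in Theorem 4 can be concentric ellipsoidal shells. Thus, for rational $\delta>2$, the problem is already NP-hard for elliptical densities with a common mean and shape, once the radial profile ranges over step functions with prescribed steps.

We have not determined the complexity of the distance problem for $\delta<1$, where (13) gives only an estimate, or for $\delta>2$ with all volumes equal. Nor do we compute the distance *within* a fixed elliptical family when the means differ; for that distance, (3) is a lower bound.
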